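# Synergy Bounds for Learning with Several Pieces of Side Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side knowledge about unlabeled examples constrains a linear hypothesis class and lowers its complexity. We ask how much more a constraint can be worth together with others than it is worth alone. We allow arbitrary symmetric convex constraints and measure their value by the drop in norm-penalized complexity. We show that the value of a constraint under isotropic Gaussian noise bounds what it can add to any other constraints, under any symmetric noise that is a contraction of a Gaussian vector. For Gaussian complexity with a Gram matrix of condition number $\kappa$, we show that $m$ constraints are worth at most $(1+(m-1)\kappa)/m$ times the sum of their separate values, and that this factor is sharp. We also prove bounds for exponential moments and for empirical Rademacher complexity.

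## 1 Introduction

Domain knowledge rarely arrives in one piece. One expert knows that two unlabeled examples have similar labels, and another knows that labels vary smoothly over a graph. Tulabandhula and Rudin (2014) turned such statements into constraints on a linear model and bounded the complexity of the constrained class. They observed that two large, elongated ellipsoids can have a small intersection, so two weak pieces of knowledge may be strong together. We call this effect *synergy*, and ask how large it can be.

One case follows from recent work on Gaussian correlation inequalities: under isotropic Gaussian noise, symmetric convex constraints have no synergy [CM26]. Learning problems leave that case in two ways. The features are not isotropic, and the noise need not be Gaussian. Our contributions are:

- An exact bound on what a constraint can add to other constraints, for every symmetric Lipschitz image of Gaussian noise (Section 3.2).
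- The sharp synergy factor in terms of the number of constraints and the condition number. For two constraints it is exact for every feature matrix (Section 3.3).
- Inequalities for exponential moments that contain both the isotropic result and the Gaussian correlation inequality. We also show that they cannot be strengthened to stochastic domination (Section 3.4).
- Bounds for Rademacher noise with an arbitrary feature matrix, including a lower bound on the empirical Rademacher complexity of an intersection (Section 3.5).

### Motivating examples

The value of a constraint set $K$ under noise $\xi$ will be $\mathbb E\operatorname{dist}^2(\xi,K)$. Here are three sources of synergy.

*Ill-conditioned features.* Let $\xi\sim N(0,\operatorname{diag}(\kappa,1))$. For small $\theta>0$, the constraints $\beta_2=\theta\beta_1$ and $\beta_2=-\theta\beta_1$ are each worth about $1$. Together they force $\beta=0$ and are worth $1+\kappa$.

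*Non-Gaussian noise.* Let $\xi$ be uniform on $\{\pm1\}^3$. The cube $[-1,1]^3$ is worth $0$, and the plane $\beta_1+\beta_2+\beta_3=0$ is worth $1$. Their intersection is worth $\frac14\cdot3+\frac34\cdot\frac12=\frac98$.

*One-sided constraints.* Let $\xi\sim N(0,I_p)$. As $\theta\downarrow0$, each of the cones $\theta\|(\beta_2,\dots,\beta_p)\|\le\pm\beta_1$ has value tending to $1/2$. Their intersection is $\{0\}$ and is worth $p$. Dimension-free bounds therefore need an assumption such as symmetry.

## 2 Symmetric Convex Constraints

Let $X=[x_1\ \cdots\ x_n]$ be the $p\times n$ matrix of training examples, and let hypotheses be $f(x)=\beta^Tx$. A set $K\subseteq\mathbb R^p$ is *admissible* if it is nonempty, closed and convex, and $K=-K$.

Many constraints that Tulabandhula and Rudin derive from unlabeled examples $X_U=[\tilde x_1\ \tilde x_2\ \cdots]$ are admissible.

**Polygonal:** must-link constraints $|\beta^T(\tilde x_i-\tilde x_j)|\le c_{ij}$, and bounds on $\|X_U^T\beta\|_1$ or $\|X_U^T\beta\|_\infty$.

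**Quadratic:** energy, smoothness and graph Laplacian constraints $\beta^TA\beta\le1$ with $A\succeq0$.

**Conic:** robust must-link constraints $|\bar a^T\beta|+\|A^T\beta\|\le1$.

Poset constraints and one-sided cones are not admissible.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $g$ is a standard Gaussian vector of the appropriate dimension, and $\sigma$ is uniform on $\{\pm1\}^n$. We write $h_K(y)=\sup_{\beta\in K}y^T\beta$. The letter $C$ denotes universal constants.

## 3 Synergy Bounds

### 3.1 Definition of complexity measures

The empirical Rademacher and Gaussian complexities of an admissible set are
$$\bar{\mathcal R}(K)=\tfrac1n\mathbb E\,h_K(X\sigma),\qquad \bar{\mathcal G}(K)=\tfrac1n\mathbb E\,h_K(Xg).$$
Let $\zeta\in\mathbb R^n$ be a noise vector such as $\sigma$ or $g$. Dualizing the constraint $\|\beta\|\le B$ with multiplier $\tau/2$, and writing $\xi=X\zeta/\tau$, gives
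$$\sup_{\beta\in K,\ \|\beta\|\le B}\beta^TX\zeta\le\frac\tau2\Big(B^2+\|\xi\|^2-\operatorname{dist}^2(\xi,K)\Big).$$
Side knowledge enters this norm-penalized complexity only through the last term.

**Definition 1.** The *value* of $K$ under the noise $\xi$ is $\Delta_\xi(K)=\mathbb E\operatorname{dist}^2(\xi,K)$.

If $K$ is a subspace, then $\Delta_g(K)$ is its codimension.

### 3.2 Complexity results with one additional constraint

**Theorem 1.** *Let $T:\mathbb R^N\to\mathbb R^p$ be $s$-Lipschitz, and suppose that $\xi=T(g)$ has the same law as $-\xi$. For all admissible $K$ and $L$,*
$$\Delta_\xi(K\cap L)\le\Delta_\xi(K)+\Delta_{sg}(L).$$

*Intuition:* One number, computed from $L$ alone, limits what $L$ can add, whatever is already known and however the noise is shaped. No smaller number works, since equality holds for $K=\mathbb R^p$ and $\xi=sg$.

*Relation to standard results:* The case of linear $T$ is due to [CM26]. Theorem 1 also covers $\xi=X\zeta/\tau$, with any $X$, when $\zeta$ is uniform on a solid cube or is a symmetrically clipped Gaussian. By Caffarelli (2000), it covers every $\zeta$ with an even density $e^{-W}$ satisfying $\nabla^2W\succeq I$.

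**Corollary 1.** *Let $K,L$ be admissible, with $K$ inside the ball of radius $B$. If $k>0$ satisfies $\Delta_g(\sqrt k\,L/B)\le k$, then*
$$\bar{\mathcal G}(K\cap L)\ge\bar{\mathcal G}(K)-\frac{B\|X\|}{n}\sqrt k .$$

The constant $1$ is asymptotically attained as $k\to\infty$. Take $XX^T\propto I$, a subspace $L$ of codimension $k$, and the ball of radius $B$ in $L^\perp$ as $K$.

### 3.3 Complexity results with multiple constraints

We next compare joint and separate values under the same noise. For Gaussian complexity, $\xi\sim N(0,\Sigma)$ with $\Sigma\propto XX^T$.

**Theorem 2.** *Let $\xi\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\mu_1\ge\dots\ge\mu_p>0$, and put $\kappa=\mu_1/\mu_p$. For $m\ge2$ and admissible $K_1,\dots,K_m$,*
$$\Delta_\xi\Big(\bigcap_{i=1}^mK_i\Big)\le\frac{1+(m-1)\kappa}{m}\sum_{i=1}^m\Delta_\xi(K_i).$$
*If $m\le p$, there are hyperplanes for which the ratio of the joint value to the sum of separate values is arbitrarily close to*
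$$\frac{\mu_p+\mu_1+\dots+\mu_{m-1}}{m\mu_p}.$$

For two constraints and $p\ge2$, the best factor is therefore exactly $(1+\kappa)/2$ for every $\Sigma$. For general $m\le p$, the factor is exact whenever $\mu_1=\dots=\mu_{m-1}$.

*Intuition:* In the extremal configuration, all constraints nearly agree on the direction in which the data vary least. Their small disagreements pin down the directions in which the data vary most. No ellipsoids, polytopes or other admissible sets have more synergy than these exact must-link constraints.

*Relation to standard results:* At $\kappa=1$ this is the inequality of [CM26]. Changing norms in that inequality gives the factor $\kappa$, which is never optimal when $\kappa>1$.

### 3.4 Complexity results for exponential moments

For a random variable $Y$, write $\mathbb E_\lambda Y=-\lambda^{-1}\log\mathbb Ee^{-\lambda Y}$, and $\mathbb E_0Y=\mathbb EY$.

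**Theorem 3.** *For every $\lambda>-1$ and all admissible $K_1,\dots,K_m$,*
$$\mathbb E_\lambda\Big[\tfrac12\operatorname{dist}^2\Big(g,\bigcap_iK_i\Big)\Big]\le\sum_i\mathbb E_\lambda\big[\tfrac12\operatorname{dist}^2(g,K_i)\big].$$

*Intuition:* Taking $\lambda<0$, the squared distance to the intersection obeys the Chernoff bounds that would hold if each constraint saw its own independent noise. For $\lambda<-1$, these moments are infinite for every admissible set other than $\mathbb R^p$.

*Relation to standard results:* The case $\lambda=0$ is [CM26]. Multiplying by $\lambda$ and letting $\lambda\to\infty$ gives Royen's inequality $\mathbb P(g\in\bigcap_iK_i)\ge\prod_i\mathbb P(g\in K_i)$.

All of these inequalities would follow from stochastic domination by the independent sum. That statement is false, even up to a constant.

**Proposition 1.** *Let $g'$ be an independent copy of $g$. The ratio*
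$$\frac{\mathbb P\big(\operatorname{dist}^2(g,K\cap L)>r^2\big)}{\mathbb P\big(\operatorname{dist}^2(g,K)+\operatorname{dist}^2(g',L)>r^2\big)}$$
*is unbounded over $r>0$ and symmetric strips $K,L\subset\mathbb R^2$.*

### 3.5 Complexity results with Rademacher noise

Rademacher noise is not a Lipschitz image of Gaussian noise, so it needs a separate argument.

**Definition 2.** For a fixed radius $B$, let $q(L)$ be the least dimension of a subspace $F$ such that $L+F$ contains the ball of radius $B$.

A must-link constraint has $q\le1$. An ellipsoid $\beta^TA\beta\le1$ has $q$ equal to the number of eigenvalues of $A$ above $B^{-2}$.

**Theorem 4.** *Let $K,L,L_1,\dots,L_m$ be admissible.*

*(a) If $K$ lies in the ball of radius $B$, then for every $X$,*
$$\bar{\mathcal R}(K\cap L_1\cap\dots\cap L_m)\ge\bar{\mathcal R}(K)-C\,\frac{B\|X\|}{n}\Big(\sum_iq(L_i)\Big)^{1/2}.$$

*(b) If $\xi=X\sigma/\tau$ and $s=\|X\|/\tau$, then*
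$$\Delta_\xi(K\cap7L)\le C\big(\Delta_\xi(K)+\Delta_{sg}(L)\big).$$

*Intuition:* Part (a) limits the benefit of new side knowledge through the number of directions it restricts, even when $n<p$. The example after Corollary 1 shows that it is sharp up to $C$. Part (b) is Theorem 1 up to constants, with no enlargement of the existing class $K$.

*Relation to standard results:* A pigeonhole argument gives (a) with $q(L_i)$ replaced by the logarithm of the number of translates of $L_i$ needed to cover the ball. That number diverges as a constraint approaches an equality, whereas $q(L_i)$ stays bounded.

## 4 Related Work

Tulabandhula and Rudin (2014) bound complexities from above using circumscribing ellipsoids and duality. Definition 1 comes from their duality step. The proof of their lower bound (Theorem 5 there) estimates the circumscribing ellipsoid, whereas Corollary 1 and Theorem 4(a) concern the intersection itself. Penalized complexities are related to the offset complexities of Liang, Rakhlin and Sridharan (2015). For a convex cone, $p-\Delta_g$ is the statistical dimension of Amelunxen et al. (2014).

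The closest work is [CM26]. Its Theorem 3 constructs common minorants in convex order, with Gaussian reference measures whose covariances satisfy $\Sigma_0\preceq\Sigma_i$. Its Corollary 4 deduces subadditivity of $\Delta_g$, under a centering condition weaker than symmetry. We claim no novelty for those cases. That work belongs to the study of the Gaussian correlation inequality of Royen (2014), which was reproved by Milman (2025) and extended to centered sets by Nakamura and Tsuji (2025).

Theorems 1–3 are proved by a maximum principle for Legendre transforms of heat flows. Such transforms are known as effective actions (Wetterich, 1993). The case $\kappa=1$ of Lemma 3 is a trace inequality of Rotfel'd (1969). Theorem 4 uses the partition theorem of Yao and Yao (1985), which Lehec (2009) applied to functional Santaló inequalities.

## 5 Proofs

### 5.1 Preliminaries

For $A\succeq0$ and $r>0$, put
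$$f_r(A)=A(I+rA)^{-1}=r^{-1}\big(I-(I+rA)^{-1}\big).$$
This map is operator monotone and operator concave. It satisfies $f_r\circ f_{r'}=f_{r+r'}$ and $f_r(A+\varepsilon I)\preceq f_r(A)+\varepsilon I$.

Let $\mathcal U$ be the set of even convex $C^2$ functions on $\mathbb R^p$ with bounded Hessian and $U(0)=0$. For $U\in\mathcal U$, define
$$e_U^r(x)=\min_z\Big[U(z)+\frac{\|x-z\|^2}{2r}\Big],\qquad e_U=e_U^1.$$
The minimizer solves $z+r\nabla U(z)=x$. Hence $e^r_U$ is $C^2$, with Hessian $f_r(\nabla^2U(z))$.

**Reduction to smooth penalties.** An admissible $K$ is a countable intersection of strips $|u_l^Tx|\le a_l$ with $\|u_l\|=1$. Take a convex $C^2$ function $\chi$ that vanishes exactly on $(-\infty,0]$ and has $\chi''\le1$. Then
$$U_K(x)=\sum_l2^{-l}\big[\chi(u_l^Tx-a_l)+\chi(-u_l^Tx-a_l)\big]$$
belongs to $\mathcal U$ and has zero set $K$. The sum $\sum_iU_{K_i}$ has zero set $\bigcap_iK_i$.

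If $U\in\mathcal U$ has zero set $K$, then $e^r_{jU}\uparrow\operatorname{dist}^2(\cdot,K)/2r$ as $j\to\infty$, because the minimizers stay bounded and accumulate in $K$. All these functions lie between $0$ and $\|x\|^2/2r$. By dominated convergence, it suffices to prove the inequalities of Theorems 1–3 for penalties in $\mathcal U$, with sums in place of intersections.

**Lemma 1.** *Let $W$ be bounded and continuous on $[0,1]\times\mathbb R^d$, of class $C^{1,2}$ for $t>0$, with $W(0,\cdot)=0$. Suppose there is $M\ge0$ such that, for all $\varepsilon>0$ and at every point with $t>0$,*
$$\nabla^2W\preceq\varepsilon I\quad\Longrightarrow\quad\partial_tW\le M\varepsilon.$$
*Then $W\le0$.*

*Proof.* The function $W(t,z)-\frac\varepsilon2\|z\|^2-(M+1)\varepsilon t$ attains its maximum. At a maximizer with $t>0$ we would have $\nabla^2W\preceq\varepsilon I$ and $\partial_tW\ge(M+1)\varepsilon$, a contradiction. So the maximum is $0$. Let $\varepsilon\to0$. ∎

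**Lemma 2.** *Let $U\in\mathcal U$. Assume either that $\lambda=0$, $r>0$ and $\Sigma\succ0$, or that $\lambda>-1$, $r=1$ and $\Sigma=I$. Put $r_t=r+\lambda t$. There is a continuous function $\Gamma$ on $[0,1]\times\mathbb R^p$, convex in space and $C^{1,2}$ for $t>0$, such that $\Gamma-U$ is bounded and*
$$\Gamma(0,\cdot)=U,\qquad\partial_t\Gamma=\tfrac12\operatorname{tr}\big[\Sigma f_{r_t}(\nabla^2\Gamma)\big],\qquad\Gamma(1,0)=\mathbb E_\lambda\,e^r_U(\Sigma^{1/2}g).$$

*Proof.* Let $u(t,x)=\mathbb E_\lambda\,e_U^r(x+\sqrt t\,\Sigma^{1/2}g)$. The heat equation gives
$$\partial_tu=\tfrac12\operatorname{tr}(\Sigma\nabla^2u)-\tfrac\lambda2\|\nabla u\|^2.$$
Choose $M$ with $\nabla^2U\preceq MI$. We claim that
$$0\preceq\nabla^2u\preceq f_{r_t}(M)\,I.\tag{1}$$
For $\lambda=0$ this follows by averaging.

Let $\lambda\ne0$. The map $\psi\mapsto\mathbb E_\lambda\psi(\cdot+ag)$ preserves both convexity and concavity. Indeed, Gaussian convolution preserves log-convexity by Hölder's inequality, and log-concavity by Prékopa (1973). This gives the lower bound in (1). For the upper bound, write $e_U=\frac b2\|\cdot\|^2+\psi$, with $b=f_1(M)$ and $\psi$ concave. With $\theta=(1+\lambda tb)^{-1}$, completing the square gives
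$$u(t,x)=\tfrac{\theta b}{2}\|x\|^2+\text{const}(t)+\mathbb E_\lambda\psi\big(\theta x+\sqrt{\theta t}\,g\big).$$
The last term is concave and $\theta b=f_{r_t}(M)$, which proves (1).

Now define
$$\Gamma(t,z)=\max_x\Big[u(t,x)-\frac{\|x-z\|^2}{2r_t}\Big].$$
By (1), the objective is strongly concave, uniformly in $t$. So $\Gamma$ is continuous, and it is $C^{1,2}$ for $t>0$ by the implicit function theorem. At the maximizer, $\nabla\Gamma(t,z)=\nabla u(t,x)=(x-z)/r_t$. Therefore
$$\nabla^2\Gamma=\nabla^2u\,(I-r_t\nabla^2u)^{-1}\succeq0,\qquad\nabla^2u=f_{r_t}(\nabla^2\Gamma).$$
Also $\partial_t\Gamma=\partial_tu+\frac\lambda2\|\nabla u\|^2$. This is the stated equation, and its right side is bounded.

At $t=0$ the objective is at most $U(z)$, with equality at $x=z+r\nabla U(z)$. Thus $\Gamma(0,\cdot)=U$, and $\Gamma-U$ is bounded. At $z=0$ the objective is even and concave, so $\Gamma(1,0)=u(1,0)$. ∎

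### 5.2 Proof of Theorem 1

By scaling, take $s=1$. For $U,V\in\mathcal U$ we must show that
$$\mathbb E\,e_{U+V}(\xi)\le\mathbb E\,e_U(\xi)+\mathbb E\,e_V(g).\tag{2}$$
Since $T$ is nonlinear, we run the heat flow in its domain and take the Legendre transform in its range.

**A partial Legendre transform.** Let $\phi=\frac12\|\cdot\|^2-e_U$, the convex conjugate of $\frac12\|\cdot\|^2+U$. It satisfies $\delta I\preceq\nabla^2\phi\preceq I$ for some $\delta>0$. For $b\in\mathbb R^N$ and $a,z\in\mathbb R^p$, define
$$\Phi(t,b,a)=\mathbb E\,\phi\big(T(b+\sqrt t\,g)+a\big),\qquad G_U(t,b,z)=\max_a\big[a^Tz-\Phi(t,b,a)\big].$$
For $t>0$, $\Phi$ is smooth in $(t,b)$, is $C^2$ in $(b,a)$, and satisfies $\partial_t\Phi=\frac12\operatorname{tr}\Phi_{bb}$. It is strongly convex in $a$, so $G_U$ is $C^{1,2}$.

Put $\bar T=\mathbb E\,T(b+\sqrt t\,g)$. Then
$$0\le\Phi-\phi(\bar T+a)\le\tfrac12\mathbb E\|T(b+\sqrt t\,g)-\bar T\|^2\le Nt/2,$$
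and hence
$$\big|G_U-\big(\tfrac12\|z\|^2+U(z)-\bar T^Tz\big)\big|\le Nt/2.\tag{3}$$
The function $a\mapsto\mathbb E\phi(\xi+a)$ is even and convex, so
$$G_U(1,0,0)=-\mathbb E\phi(\xi)=\mathbb E\,e_U(\xi)-\tfrac12\mathbb E\|\xi\|^2.\tag{4}$$

**The equation for $G_U$.** At the maximizing $a$, put $R=\Phi_{aa}$ and $\rho=\Phi_{ab}\in\mathbb R^{p\times N}$. Implicit differentiation gives $\partial_tG_U=-\frac12\operatorname{tr}\Phi_{bb}$. It also shows that the Hessian of $G_U$ in $(b,z)$ is the quadratic form
$$(v,w)\mapsto(w-\rho v)^TR^{-1}(w-\rho v)-v^T\Phi_{bb}v.$$
For $Q\in\mathbb R^{p\times N}$, let $\mathcal L_QG$ be the sum of the Hessian form of $G$ over the vectors $(v_j,Qv_j)$, where $v_1,\dots,v_N$ is the standard basis. Then
$$\mathcal L_QG_U=2\partial_tG_U+\operatorname{tr}\big[(Q-\rho)^TR^{-1}(Q-\rho)\big].\tag{5}$$

**Using the Lipschitz assumption.** We have $R=\mathbb E\nabla^2\phi$ and $\rho=\mathbb E[\nabla^2\phi\,\nabla T]$, where $\nabla T$ exists almost everywhere and has norm at most $1$. For every $w\in\mathbb R^p$,
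$$\|\rho^Tw\|^2\le\mathbb E\|\nabla^2\phi\,w\|^2\le w^TRw.$$
Thus $R\preceq I$, and $\rho=R^{1/2}\Theta$ for a matrix with $\|\Theta\|\le1$.

**Comparison.** Let $\Gamma$ be given by Lemma 2 for $V$, with $\lambda=0$, $r=1$ and $\Sigma=I$. Set
$$W(t,b,z)=G_{U+V}(t,b,z)-G_U(t,b,z)-\Gamma(t,z).$$
By (3), $W$ is bounded and continuous, and it vanishes at $t=0$.

Consider a point where $\nabla^2W\preceq\varepsilon I$. Take $R,\rho,\Theta$ from $G_U$ at this point, and put
$$H=\nabla_z^2\Gamma,\qquad\tilde H=R^{1/2}HR^{1/2},\qquad Q=R^{1/2}(I+\tilde H)^{-1}\Theta.$$
Since $\|Q\|\le1$, we have $\mathcal L_QW\le2N\varepsilon$. Applying (5) first to $U+V$ and then to $U$ gives
$$\begin{aligned}
2\partial_tG_{U+V}\le\mathcal L_QG_{U+V}
&\le2\partial_tG_U+\operatorname{tr}\big[(Q-\rho)^TR^{-1}(Q-\rho)+Q^THQ\big]+2N\varepsilon\\
&=2\partial_tG_U+\operatorname{tr}\big[\Theta^Tf_1(\tilde H)\Theta\big]+2N\varepsilon.
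\end{aligned}$$
The matrix $\tilde H$ has the same eigenvalues as $H^{1/2}RH^{1/2}\preceq H$. The last trace is therefore at most $\operatorname{tr}f_1(H)=2\partial_t\Gamma$, and so $\partial_tW\le N\varepsilon$.

Lemma 1 gives $W(1,0,0)\le0$. By (4), this is (2). ∎

### 5.3 Proof of Corollary 1

Scale so that $B=\|X\|=1$, and put $\xi=Xg$ and $\tau=\sqrt k$. For any admissible $K'$,
$$\max_{\beta\in K'}\Big[\xi^T\beta-\frac\tau2\|\beta\|^2\Big]=\frac{\|\xi\|^2-\operatorname{dist}^2(\xi,\tau K')}{2\tau}.$$
The left side is at most $h_{K\cap L}(\xi)$ for $K'=K\cap L$. It is at least $h_K(\xi)-\tau/2$ for $K'=K$. Theorem 1 now gives
$$\mathbb Eh_K(\xi)-\mathbb Eh_{K\cap L}(\xi)\le\frac\tau2+\frac{\Delta_g(\tau L)}{2\tau}\le\sqrt k.\qquad∎$$

### 5.4 Proof of Theorem 2

The upper bound rests on the following matrix inequality.

**Lemma 3.** *Let $m\ge2$, let $\Sigma\succ0$ have condition number $\kappa$, and put $c=(1+(m-1)\kappa)/m$. For $A_1,\dots,A_m\succeq0$,*
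$$\operatorname{tr}\Big[\Sigma f_1\Big(\sum_iA_i\Big)\Big]\le\sum_i\operatorname{tr}\big[\Sigma f_{1/c}(A_i)\big].$$

*Proof.* Normalize so that $I\preceq\Sigma\preceq\kappa I$. Put
$$A=\sum_iA_i,\quad J=f_1(A),\quad S_i=f_{1/c}(A_i),\quad S=\sum_iS_i,\quad D=S-J.$$
Let $D_+$ and $D_-$ be the positive and negative parts of $D$.

**A lower bound on $\operatorname{tr}D$.** We have $cA_i-(c-1)S_i=S_i(I+A_i)\succeq0$ and $I-J=(I+A)^{-1}\preceq(I+A_i)^{-1}$. Hence
$$\operatorname{tr}\big[(I-J)(cA_i-(c-1)S_i)\big]\le\operatorname{tr}S_i.$$
Summing over $i$ and using $(I-J)A=J$ gives
$$\operatorname{tr}D\ge\frac{c-1}{c}\operatorname{tr}(JS).\tag{6}$$

**An upper bound on $\operatorname{tr}D_+$.** By operator concavity, $S\preceq M:=mf_{1/c}(A/m)=f_{1/(cm)}(A)$. Put $b=1-\frac1{cm}>0$ and $\Omega=(I+bM)^{-1}$. Since $f_b(M)=J$, we have $\Omega=I-bJ$.

Let $P$ be the orthogonal projection onto the range of $D_+$. A subscript $P$ denotes compression to that range. Put $Y=\Omega P\,\Omega_P^{-1}P\Omega\succeq0$, with $Y=0$ if $P=0$.

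The matrix $\Omega-Y$ is a Schur complement. It vanishes on the range of $P$ and satisfies $0\preceq\Omega-Y\preceq\Omega\preceq I$. Thus $\Omega-I+P\preceq Y$, and
$$\operatorname{tr}\big[S(P-bJ)\big]\le\operatorname{tr}(SY)\le\operatorname{tr}(MY).$$
Next, $b\,\Omega M\Omega=\Omega-\Omega^2$ and $(\Omega^2)_P\succeq(\Omega_P)^2$. Therefore
$$b\operatorname{tr}(MY)=\operatorname{tr}\big[\Omega_P^{-1}(\Omega-\Omega^2)_P\big]\le\operatorname{tr}(I-\Omega)_P=b\operatorname{tr}(PJ).$$
The last two displays give
$$\operatorname{tr}D_+=\operatorname{tr}\big[P(S-J)\big]\le b\operatorname{tr}(JS).\tag{7}$$

**Combining the bounds.** By (6) and (7),
$$\operatorname{tr}(\Sigma D)\ge\operatorname{tr}D_+-\kappa\operatorname{tr}D_-=\kappa\operatorname{tr}D-(\kappa-1)\operatorname{tr}D_+\ge\Big[\frac{\kappa(c-1)}c-(\kappa-1)b\Big]\operatorname{tr}(JS).$$
Both terms in the bracket equal $\kappa(\kappa-1)(m-1)/(cm)$, so the right side is zero. ∎

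*Continuing with the proof of Theorem 2:* Let $U_1,\dots,U_m\in\mathcal U$. Apply Lemma 2 with $\lambda=0$ to obtain $\Gamma_0$ from $\sum_iU_i$ with $r=1$, and $\Gamma_i$ from $U_i$ with $r=1/c$.

The function $W=\Gamma_0-\sum_{i\ge1}\Gamma_i$ is bounded and vanishes at $t=0$. Where $\nabla^2W\preceq\varepsilon I$, monotonicity and Lemma 3 give
$$2\partial_t\Gamma_0\le\operatorname{tr}\Big[\Sigma f_1\Big(\sum_{i\ge1}\nabla^2\Gamma_i\Big)\Big]+\varepsilon\operatorname{tr}\Sigma\le2\sum_{i\ge1}\partial_t\Gamma_i+\varepsilon\operatorname{tr}\Sigma.$$
By Lemma 1, $\mathbb E\,e_{\sum U_i}(\xi)\le\sum_i\mathbb E\,e^{1/c}_{U_i}(\xi)$. The reduction in Section 5.1 turns this into the stated upper bound.

For the lower bound, let $w_1,\dots,w_p$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_p$. Choose affinely independent $v_1,\dots,v_m$ in the span of $w_1,\dots,w_{m-1}$, and let $K_i=(w_p+\theta v_i)^\perp$. For every $\theta>0$, the normals span the same space as $w_1,\dots,w_{m-1},w_p$. So the joint value is $\mu_1+\dots+\mu_{m-1}+\mu_p$. Each separate value tends to $\mu_p$ as $\theta\to0$. ∎

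### 5.5 Proof of Theorem 3

Lemma 3 with $\Sigma=I$, applied to the matrices $rA_i$, gives $\operatorname{tr}f_r(\sum_iA_i)\le\sum_i\operatorname{tr}f_r(A_i)$ for every $r>0$.

Apply Lemma 2 with the given $\lambda$, $r=1$ and $\Sigma=I$, to obtain $\Gamma_0$ from $\sum_iU_i$ and $\Gamma_i$ from $U_i$. Let $W=\Gamma_0-\sum_{i\ge1}\Gamma_i$. Where $\nabla^2W\preceq\varepsilon I$, the trace inequality at $r_t=1+\lambda t>0$ gives $\partial_tW\le p\varepsilon/2$. Lemma 1 yields
$$\mathbb E_\lambda\,e_{\sum U_i}(g)\le\sum_i\mathbb E_\lambda\,e_{U_i}(g),$$
and the reduction in Section 5.1 completes the proof. ∎

### 5.6 Proof of Proposition 1

Let $K$ and $L$ be the strips $|x_1\cos\theta\pm x_2\sin\theta|\le1$, and put $\Psi(t)=\int_t^\infty e^{-u^2/2}du$.

The denominator equals $\mathbb P(\operatorname{dist}(g,[-1,1]^2)>r)$. Points that project onto an edge of the square contribute at most $C\Psi(r+1)$. For the corners, use polar coordinates and the inequality $\cos\alpha+\sin\alpha\ge1+\alpha/2$ on $[0,\pi/4]$. Their contribution is at most
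$$C\int_r^\infty\!\int_0^{\pi/4}e^{-(u+1)^2/2-u\alpha/2}\,u\,d\alpha\,du\le2C\,\Psi(r+1).$$

The rhombus $K\cap L$ has a vertex at distance $1/\cos\theta$ from the origin, with a normal cone of angle $2\theta$. Points that project onto this vertex contribute at least $\frac{\theta r}{\pi}\Psi(r+1/\cos\theta)$ to the numerator.

Take $r=\theta^{-2}$. As $\theta\to0$, we have $\Psi(r+1/\cos\theta)/\Psi(r+1)\to e^{-1/2}$, while $\theta r\to\infty$. ∎

### 5.7 Proof of Theorem 4

We use three published results.

- **Yao and Yao (1985).** For a positive continuous probability density on $\mathbb R^q$, there is a partition into $2^q$ convex cells of equal mass such that every hyperplane misses the interior of some cell.
- **Talagrand (1995).** If $\varphi$ is convex and $1$-Lipschitz on $\mathbb R^n$, then $\mathbb P(|\varphi(\sigma)-\operatorname{med}\varphi|\ge t)\le4e^{-t^2/16}$.
- **Gordon (1988).** A closed subset $Z$ of the unit sphere with $\mathbb E\sup_{y\in Z}g^Ty\le w$, where $w\ge0$, is disjoint from some subspace of codimension at most $C(w^2+1)$.

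**Lemma 4.** *Let $\mathcal A=-\mathcal A\subseteq\{\pm1\}^n$ have probability at least $1/2$, and let $\pi:\mathcal A\to\mathbb R^q$ be odd. There are at most $2^{q+1}$ sets $\mathcal A_j\subseteq\mathcal A$, each of probability at least $2^{-q-2}$, such that $0\in\operatorname{conv}\{z_j\}$ for every choice of points $z_j\in\operatorname{conv}\pi(\mathcal A_j)$.*

*Proof.* We may assume $q\ge1$. For $\eta>0$, take a Yao–Yao partition for the law of $\pi(\omega)+\eta g$, with $\omega$ uniform on $\mathcal A$. List its cells and their negatives as $E_j$. By symmetry, each has mass $2^{-q}$, and every half-space $\{z:v^Tz\ge0\}$ contains one of them. Define
$$\mathcal A_j=\{\omega\in\mathcal A:\ \mathbb P_g(\pi(\omega)+\eta g\in E_j)\ge2^{-q-1}\}.$$
Then $|\mathcal A_j|\ge2^{-q-1}|\mathcal A|$. If $\|v\|=1$ and $E_j\subseteq\{v^Tz\ge0\}$, the Gaussian tail bound gives $v^T\pi\ge-\eta\sqrt{2(q+1)}$ on $\mathcal A_j$.

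Only finitely many families $(\mathcal A_j)$ are possible, so one recurs along a sequence $\eta\to0$. For that family, every $v$ has an index $j$ with $v^T\pi\ge0$ on $\mathcal A_j$. No hyperplane can therefore strictly separate the points $z_j$ from $0$. ∎

Let $\varphi_j$ be convex $1$-Lipschitz functions, one for each set of Lemma 4. By Talagrand's inequality, each $\mathcal A_j$ contains a point $\omega_j^*$ at which $\varphi_j$ is within $C\sqrt{q+1}$ of its median. A union bound then gives
$$\mathbb E\max_j\big(\varphi_j(\sigma)-\varphi_j(\omega_j^*)\big)^2\le C(q+1).\tag{8}$$

**Part (a).** Scale so that $B=\|X\|=1$. Let $F_i$ attain $q(L_i)$, and put $q=\sum_iq(L_i)$. If $q=0$, every $L_i$ contains $K$, so assume $q\ge1$.

For each sign vector $\omega$, choose $\beta(\omega)\in K$ attaining $h_K(X\omega)$, and $\pi_i(\omega)\in F_i$ with $\beta(\omega)-\pi_i(\omega)\in L_i$. By symmetry, these choices can be made odd in $\omega$. Let $M$ be a median of $h_K(X\sigma)$. Apply Lemma 4 to $\mathcal A=\{\omega:h_K(X\omega)\ge M\}$ and $\pi=(\pi_1,\dots,\pi_m)$, and put
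$$\varphi_j(\sigma)=\max_{\omega\in\mathcal A_j}\beta(\omega)^TX\sigma.$$
These functions are convex and $1$-Lipschitz, and $\varphi_j\ge M$ on $\mathcal A_j$. Talagrand's inequality also gives $M\ge\mathbb Eh_K(X\sigma)-C$. By (8),
$$\mathbb E\min_j\varphi_j(\sigma)\ge\mathbb Eh_K(X\sigma)-C\sqrt q.$$

Given $\sigma$, let $\omega_j\in\mathcal A_j$ attain $\varphi_j(\sigma)$. Lemma 4 provides convex weights $\alpha_j$ with $\sum_j\alpha_j\pi(\omega_j)=0$. The point $\sum_j\alpha_j\beta(\omega_j)$ lies in $K$. For each $i$ it equals $\sum_j\alpha_j(\beta(\omega_j)-\pi_i(\omega_j))$, so it also lies in $L_i$. Its inner product with $X\sigma$ is at least $\min_j\varphi_j(\sigma)$, which proves (a).

**Part (b).** Scale so that $\xi=X\sigma$ with $\|X\|\le1$ and $s=1$. Put $k=\Delta_\xi(K)+\Delta_g(L)+1$.

Let $Z=\{y:\|y\|=1,\ h_L(y)\le\sqrt k\}$. On $Z$ we have $g^Ty\le\sqrt k+\operatorname{dist}(g,L)$, so Gordon's theorem applies with $w=2\sqrt k$. It gives a subspace $F$ of dimension $q\le Ck$ such that $h_L(y)\ge\sqrt k\|y\|$ on $F^\perp$. By separation, $L+F$ contains the open ball of radius $\sqrt k$.

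The conditional mean of a Gaussian vector given its signs is $\sqrt{2/\pi}$ times the sign vector. Also, a standard Gaussian vector in $\mathbb R^p$ is distributed as $Xg$ plus independent centered noise. Jensen's inequality therefore gives $\Delta_\xi(2L)\le4\Delta_g(L)$. By Markov's inequality, the symmetric set
$$\mathcal A=\{\omega:\operatorname{dist}^2(X\omega,K)+\operatorname{dist}^2(X\omega,2L)\le8k\}$$
has probability at least $1/2$.

For $\omega\in\mathcal A$, let $\beta(\omega)$ be the projection of $X\omega$ onto $K$. It is within $4\sqrt k$ of $2L$, so it lies in $2L+5(L+F)=7L+F$. Choose an odd map $\pi:\mathcal A\to F$ with $\beta-\pi\in7L$, and apply Lemma 4. For $\varphi_j=\operatorname{dist}(\cdot,\operatorname{conv}\mathcal A_j)$, inequality (8) gives $\mathbb E\max_j\varphi_j(\sigma)^2\le Ck$.

Given $\sigma$, choose a probability measure on each $\mathcal A_j$ whose mean is at distance $\varphi_j(\sigma)$ from $\sigma$. By Lemma 4, some mixture $\nu$ of these measures has $\mathbb E_\nu\pi=0$. Then $\mathbb E_\nu\beta\in K\cap7L$, and
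$$\|\mathbb E_\nu\beta-X\sigma\|\le\sqrt{8k}+\max_j\varphi_j(\sigma).$$
Thus $\Delta_\xi(K\cap7L)\le C(\Delta_\xi(K)+\Delta_g(L)+1)$.

To remove the additive constant, apply this bound to the Cartesian powers $K^\ell$ and $L^\ell$, with $\ell$ independent copies of the noise. Every value is multiplied by $\ell$. Divide by $\ell$ and let $\ell\to\infty$. ∎

## 6 Conclusion

Symmetric convex side knowledge has limited synergy. Its isotropic Gaussian value bounds what it can add under any symmetric contraction of Gaussian noise, and a version of this bound holds for Rademacher noise. For Gaussian complexity, the largest synergy between two constraints is determined exactly by the condition number of the Gram matrix.

Two questions remain open. The first is the exact factor for each individual spectrum when $m\ge3$. The second is whether $\Delta_\sigma(\bigcap_iK_i)\le C\sum_i\Delta_\sigma(K_i)$, with Rademacher values on both sides.
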